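# The forgetting curve of a ring attractor network with weak disordered background connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous attractor neural networks (CANN) are meant to retain a variable after the stimulus has disappeared. We determine how much information survives a delay $t$ when the couplings contain quenched disorder. The network has $N$ binary neurons with Glauber dynamics, cosine couplings that sustain a bump, and symmetric Gaussian background couplings of variance $g^2/N$, with $g$ small but fixed. The cue places a bump of the spontaneous amplitude at a uniformly random position. For $t=o(\sqrt N)$, we prove that the mutual information between the cue and the full network state is $\frac12\ln[N/(1+t)]+o(\ln N)$, as it is without disorder. By the time $\sqrt N\ln^8N$, the remaining $\frac14\ln N$ nats have collapsed to a bounded amount. From then on, for $t=e^{(\gamma+o(1))\sqrt N}$, the information converges in law to the entropy of the partition of the ring into the valleys deeper than $\gamma$ of an explicit Gaussian process. Before the collapse, a recalibrated population vector attains the optimal error exponent.

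## I. Introduction

In a ring attractor, recurrent interactions sustain a bump of activity whose position stores an angle [1,2]. This mechanism is a standard account of spatial working memory and of the head-direction system [3,4]. Its weakness is its reliance on translation invariance: with irregular couplings, the bump drifts to a few preferred positions [5,6].

Kühn and Monasson [7] proposed to measure the damage in terms of information. Using replicas, they found that a moderate Gaussian background hardly reduces the Fisher information about a stimulus that is still present. Ságodi *et al.* [8] pointed out that this leaves the memory problem open, and that they knew of no mean-field analysis of how the stored content degrades with time.

Several parts of the answer have been anticipated. Reduced equations for the bump position describe diffusion due to neural noise [9] and drift due to heterogeneity [10,11]. Monasson and Rosay [12] predicted by replicas that disorder creates barriers of order $\sqrt N$. Kilpatrick, Ermentrout and Doiron [13] showed that periodic heterogeneity can trade resolution for lifetime. The entropy associated with the basins of attraction is used in [8] to assess deterministic networks, and Shaham and Burak [14] remarked that a readout might compensate for systematic drift. Rigorous results cover phase diffusion without random couplings [15,16] and drift caused by random single-site frequencies [17]. To our knowledge, the information carried by the full state of a stochastic CANN with spin-glass couplings has not been determined as a function of the delay.

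We determine it here for the cosine ring with weak disorder, outside a polylogarithmic window around $t=\sqrt N$. At first the disorder costs no information to leading order, although it dominates the motion of the bump. It then destroys half of the initial information almost at once. What remains can last for times exponential in $\sqrt N$, whereas the clean network forgets everything at times close to $N$. The proofs concern the microscopic dynamics and assume no reduced equation for the bump.

Section II defines the model and its random landscape. Section III states the theorems and their consequences for decoding, and Sec. IV discusses their scope. The proofs are in the appendices.

## II. Model and methods

### A. Distribution and dynamics of neural activities

Neuron $i$ has activity $n_i\in\{0,1\}$ and preferred angle $\theta_i=2\pi i/N$. With $e(\theta)=(\cos\theta,\sin\theta)$, the population vector is $M(n)=N^{-1}\sum_in_ie(\theta_i)$. The energy is

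$$E(n)=E_0(n)-\frac{KN}{2}|M(n)|^2,\qquad E_0(n)=-\sum_{i<j}J_{ij}n_in_j-\lambda\sum_in_i .\tag{1}$$

The couplings $J_{ij}=J_{ji}$ are independent centered Gaussians of variance $g^2/N$, and $J_{ii}=0$. Compared with [7], the structured kernel is a cosine, and a threshold $\lambda$ replaces the constraint on the total activity.

Each neuron is resampled at rate one from its conditional law under $\pi\propto e^{-E}$. We write $n(t)$ for this process and $P_t$ for its semigroup.

For $\phi\in\mathbb R^2$, define the probability measure

$$\mu_\phi(n)=e^{-E_0(n)+N\phi\cdot M(n)-F(\phi)} .$$

A Gaussian integration gives

$$\pi=\int\mu_\phi\,\nu(d\phi),\qquad \nu\propto e^{-V},\qquad V(\phi)=\frac{N|\phi|^2}{2K}-F(\phi).\tag{2}$$

For $g=0$, $V/N$ tends to

$$v_0(r)=\frac{r^2}{2K}-\frac1{2\pi}\int_0^{2\pi}\ln(1+e^{\lambda+r\cos\theta})\,d\theta,\qquad r=|\phi| .$$

Throughout, we assume the **bump condition**: $v_0$ has a unique minimizer $r_0$ on $[0,\infty)$, with $r_0>0$ and $v_0''(r_0)>0$. It holds, for example, when $\lambda=0$ and $K>8$.

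### B. Cue and mutual information

Let $\bar V(r)=\mathbb E\,V(re(0))$. Its minimizer $a_N$ is the amplitude of the recurrent input in a spontaneous bump. The cue $\xi$ is uniform on $\{\theta_1,\dots,\theta_N\}$, and the initial state has law

$$\alpha^\xi=\mu_{a_Ne(\xi)} .$$

Thus, while the cue is present, the input $a_N\cos(\xi-\theta_i)$ replaces the structured feedback. At time zero the network becomes autonomous. We study the mutual information at fixed couplings,

$$I_N(t)=I\big(\xi\,;n(t)\big).$$

It is a random variable through $J$. It bounds what any decoder can learn from $n(t)$, even one that knows all the couplings.

### C. Statistics of the landscape

Let $\sigma(u)=1/(1+e^{-u})$, and for an amplitude $a$ put

$$\rho(\vartheta,\zeta)=\sigma\Big(\lambda+a\cos\vartheta+g\zeta+\tfrac{g^2}{2}(\bar m-q)\Big).$$

For $s\in[0,1]$, consider the equations

$$\bar m=\overline{\rho(\vartheta,\zeta)},\qquad q=\overline{\rho(\vartheta,\zeta)^2},\qquad q_s(\theta)=\overline{\rho(\vartheta,\zeta)\rho(\vartheta-\theta,\zeta')}.\tag{3}$$

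The bar averages over a uniform angle $\vartheta$ and over centered Gaussians $\zeta,\zeta'$ of variance $q$ and covariance $s\,q_s(\theta)$.

**Proposition 1.** *For small $g>0$, $a_N$ has a limit $a$, for which (3) has a unique solution. The function $\theta\mapsto N^{-1/2}[V(a_Ne(\theta))-\bar V(a_N)]$ converges in law, in $C^2$, to the centered stationary Gaussian process $X$ with covariance*

$$\Gamma(\theta)=\frac{g^2}{2}\int_0^1q_s(\theta)^2\,ds .\tag{4}$$

Following the theory of diffusion in random potentials [18,19], call a local maximum $\theta$ of $X$ a *$\gamma$-maximum* if, on each side of $\theta$, $X$ falls below $X(\theta)-\gamma$ before it rises above $X(\theta)$. The $\gamma$-maxima cut the ring into *valleys* $\mathcal V$. With lengths normalized to sum to one, set

$$\mathcal H_\gamma(X)=-\sum_{\mathcal V}|\mathcal V|\ln|\mathcal V| .$$

We set $\mathcal H_\gamma=0$ if there is no $\gamma$-maximum.

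## III. Main results and applications

### A. Information as a function of the delay

**Theorem 1.** *Under the bump condition there is $g_0(K,\lambda)>0$ such that the following holds for every fixed $g\in(0,g_0]$.*

*(a) If $t_N=o(\sqrt N)$, then in probability*

$$I_N(t_N)=\frac12\ln\frac{N}{1+t_N}+o(\ln N).$$

*(b) If $t_N\ge\sqrt N\ln^8N$ and $N^{-1/2}\ln t_N\to\gamma\in[0,\infty)$, then in law*

$$I_N(t_N)\longrightarrow\mathcal H_\gamma(X).$$

*For every $\gamma$, this limit is almost surely finite and is nonzero with positive probability.*

In particular, the limit of $I_N(N^b)/\ln N$ jumps from $1/4$ to $0$ as $b$ crosses $1/2$.

### B. Influence of the disorder

**Proposition 2.** *Under the bump condition and for $g=0$, $I_N(t)=\frac12\ln[N/(1+t)]+O(\ln\ln N)$ for $t\le N$, and $I_N(t)\to0$ for $t\ge N\ln^2N$.*

The leading behavior of the information is therefore as follows.

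| Delay | $g=0$ | $0<g\le g_0$ |
|---|---|---|
| $N^b$, $0\le b<1/2$ | $\frac{1-b}2\ln N$ | $\frac{1-b}2\ln N$ |
| $N^b$, $1/2<b<1$ | $\frac{1-b}2\ln N$ | $\mathcal H_0(X)$ |
| $N^b$, $b>1$ | $0$ | $\mathcal H_0(X)$ |
| $e^{\gamma\sqrt N}$, $\gamma>0$ | $0$ | $\mathcal H_\gamma(X)$ |

### C. Population-vector readout

Let $\hat\theta(t)$ be the angle of $M(n(t))$. Probabilities in the next theorem include the couplings, the cue and the dynamics.

**Theorem 2.** *In the setting of Theorem 1, let $\ln^4N\le t_N=o(\sqrt N)$.*

*(a) The raw error $|\hat\theta(t_N)-\xi|$ is of order $t_N/\sqrt N$: the ratio of the two quantities and its inverse are both tight.*

*(b) There is a function $\Theta$ of one angle, depending on $J$ and $t_N$, such that with probability tending to one*

$$|\Theta(\hat\theta(t_N))-\xi|\le\sqrt{t_N/N}\,\ln^2N .$$

By Theorem 1(a) and Fano's inequality, no decoder of the full state improves on (b) by a power of $N$. Two linear readouts followed by a one-dimensional calibration thus give the optimal exponent.

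## IV. Discussion and outlook

The conclusion of [7] that information is robust to moderate disorder extends, in this model, to delays up to $\sqrt N$. In that regime the drift is reproducible and can be undone. Soon afterwards, almost all cues in one basin lead to the same distribution of activities, and only the identity of the basin remains.

The main difficulty is that the population vector is not a Markov process. Our proof avoids computing its drift or diffusion coefficient, and uses instead the fact that a sliding bump produces a bounded amount of entropy per unit time. This has two consequences. Delays $t$ and $t+s$ are almost indistinguishable for $s\ll\sqrt t$, up to logarithms, which bounds the information from above. The remaining travel time of a bump also depends very little on its microscopic state, which yields the decoder.

We have not treated the window of the collapse, strong or asymmetric disorder, other kernels, or cues of a different amplitude. The constant $g_0$ is not optimized. The glassy regime is of particular interest, because slow relaxation at a fixed bump position could change the forgetting curve qualitatively.

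## Appendix A: Computing the landscape

### 1. Static estimates

For a finite measure $\mu$, put

$$\mathrm{Ent}_\mu(h)=\inf_{b>0}\mu\big(h\ln(h/b)-h+b\big),\qquad \mathrm{Var}_\mu(f)=\inf_b\mu\big((f-b)^2\big).$$

On the hypercube, let $\mathcal S_\mu(h)$ and $\mathcal E_\mu(f)$ be the sums of these quantities over the restrictions of $\mu$ to the edges. All four functionals are increasing, homogeneous and superadditive in $\mu$. The form $\mathcal E_\pi$ is the Dirichlet form of the dynamics, with conductances $\pi(n)\pi(n')/[\pi(n)+\pi(n')]$.

We use the following case of [20, Theorem 3]. An Ising measure on $\{\pm1\}^N$ whose interaction matrix has spectrum in $[0,1/2]$ has bounded covariance matrix and satisfies approximate tensorization of entropy, with absolute constants, for every external field.

The event $\|J\|\le3g$ has probability at least $1-e^{-cN}$. On this event and for small $g$, every measure $\mu$ with couplings $J$ and arbitrary fields therefore satisfies

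$$\mathrm{Ent}_\mu\le C\mathcal S_\mu,\qquad \mathrm{Var}_\mu\le C\mathcal E_\mu,\qquad \|\mathrm{Cov}_\mu(n)\|\le C .\tag{A1}$$

The second inequality is the linearization of the first.

**Lemma 1.** *Take any subset of the neurons, with couplings $J$ and deterministic fields $b_i+\tau s_i$, where $|s_i|\le1$. Let $m_i=\langle n_i\rangle$. For small $g$ and $1\le k\le5$,*

$$\|\partial_\tau^km_i\|_{10/k}\le C,\qquad\|\partial_\tau^k\langle n_in_j\rangle\|_2\le C,$$

*where the norms are taken over $J$ and $C$ is absolute.*

*Proof.* We use induction on the size of the subset. Let $\omega=(J_{ij})_j$, and let $\langle\cdot\rangle_{(i)}$ refer to the system without neuron $i$. Then

$$m_i=\sigma(b_i+\tau s_i+u_i),\qquad u_i=\ln\langle e^{\omega\cdot n}\rangle_{(i)} .\tag{A2}$$

The gradient $\nabla_\omega u_i=m^\omega$ is the mean activity of the smaller system with fields shifted by $\omega$. The induction hypothesis applies to that system conditionally on $\omega$. The Gaussian Poincaré inequality in $L^p$ and Minkowski's inequality give

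$$\|\partial_\tau^k(u_i-\mathbb E_\omega u_i)\|_{10/k}\le C'g .$$

Gaussian integration by parts gives

$$\mathbb E_\omega u_i=\frac{g^2}{2N}\int_0^1\sum_j\mathbb E_\omega\big[m_j^{\sqrt s\omega}(1-m_j^{\sqrt s\omega})\big]\,ds .$$

By Hölder's inequality, its $k$th derivative has $L^{10/k}$ norm at most $C'g^2$. Here $C'$ depends only on $C$, and both estimates also hold for $k=0$ in $L^{10}$.

For small $g$ we thus have $\|\partial_\tau^ku_i\|_{10/k}\le1$. The chain rule in (A2) then bounds $\|\partial_\tau^km_i\|_{10/k}$ by an absolute constant, which closes the induction. The second claim follows from $\langle n_in_j\rangle=m_im_j^\omega$ for $j\neq i$. ∎

### 2. Proof of Proposition 1

*Tightness.* We have $\partial F/\partial J_{ij}=\langle n_in_j\rangle$. Lemma 1, polarization and the Gaussian Poincaré inequality give

$$\mathbb E\|F-\mathbb EF\|_{H^5}^2\le CN$$

on every fixed disc. The embedding of $H^5$ in $C^3$ is compact.

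The derivatives of $\mathbb EF$ up to order four are $O(N)$, and $\mathbb EF$ has period $2\pi/N$ in the angle. Hence $\mathbb EV(\phi)-\bar V(|\phi|)=O(1)$ in $C^3$ on a fixed annulus around $r_0$. It follows that

$$X_N(\phi)=N^{-1/2}[V(\phi)-\bar V(|\phi|)]$$

is tight in $C^3$ there.

The bounds on $u_i$ show that $\bar V''/N=v_0''+O(g)+o(1)$. Moreover, the disorder changes $V/N$ by at most $\|J\|/2$ everywhere. Consequently $\bar V/N$ is uniformly convex near $r_0$, and $a_N$ is unique and close to $r_0$ for small $g$ and large $N$.

*Overlaps.* We use the cavity method [21]. Let $J^s=sJ+\sqrt{1-s^2}J'$, where $J'$ is an independent copy of $J$. Consider one system with couplings $J$ and one with couplings $J^s$. Let their fields $\phi,\phi'$ have a common convergent modulus and form an angle $\theta$. Write $m,m'$ for their mean activities and $R=n\cdot n'/N$ for their overlap.

By (A1), $R$ has thermal variance $O(1/N)$. Also by (A1), $\mathrm{Var}(n^TBn)\le CN\|B\|_{\rm HS}^2$ for every symmetric $B$ with zero diagonal. By duality,

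$$\sum_{j<k}\mathrm{Cov}(n_jn_k,b\cdot n)^2\le CN|b|^2 .$$

The Gaussian Poincaré inequality now shows that $N^{-1}\sum_i m_i$, $|m|^2/N$ and $m\cdot m'/N$ have disorder variance $O(1/N)$. Along a subsequence, they converge to constants $\bar m,q,q_s$. Removing one neuron changes $m$ by $O(1)$ in Euclidean norm, by (A1), so it does not affect these limits.

In the cavity system, put $\dot n=n-\langle n\rangle_{(i)}$. The first two $\omega$-moments of $\langle e^{\omega\cdot\dot n}\rangle_{(i)}$ are

$$\langle e^{g^2|\dot n|^2/2N}\rangle_{(i)}\quad\text{and}\quad\langle e^{g^2|\dot n^1+\dot n^2|^2/2N}\rangle_{(i)},$$

where the superscripts label independent samples. By (A1), $|\dot n|^2/N\to\bar m-q$ and $\dot n^1\cdot\dot n^2/N\to0$. Therefore, in probability,

$$u_i=\omega\cdot\langle n\rangle_{(i)}+\tfrac{g^2}{2}(\bar m-q)+o(1).$$

Inserting this into (A2) for both systems gives (3). By Gaussian interpolation, the right sides of (3) are $O(g^2)$-Lipschitz in $(\bar m,q,q_s)$. The solution is therefore unique, and no subsequence is needed.

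The same computation shows that $\bar V'(r)/N$ converges for every $r$. By uniform convexity, $a_N$ converges.

*Gaussian limit.* We argue as in [22]. Let $G=N^{-1/2}\sum_kc_k(F-\mathbb EF)(a_Ne(\vartheta_k))$. For smooth bounded $\psi$ with bounded derivative,

$$\mathbb E[G\psi(G)]=\int_0^1\mathbb E\Big[\psi'(G)\,\frac{g^2}N\nabla G(J)\cdot\nabla G(J^s)\Big]ds .$$

The factor multiplying $\psi'(G)$ equals $\frac{g^2}2\sum_{k,l}c_kc_l\langle R_{kl}^2\rangle+O(1/N)$. It is bounded and converges in probability to $\frac{g^2}2\sum_{k,l} c_kc_l\,q_s(\vartheta_k-\vartheta_l)^2$. Taking $\psi(G)=e^{iuG}$ identifies the limiting characteristic function and gives (4). ∎

### 3. Reduction to regular sequences of couplings

As $g\to0$, $\Gamma/g^2$ tends uniformly to half the square of the autocorrelation of $\sigma(\lambda+r_0\cos\vartheta)$. That autocorrelation has nonnegative Fourier coefficients, which are positive at orders $0$ and $\pm1$. Hence, for small $g$, the first two harmonics of $X$ have positive variance.

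It follows that $(X'(\theta),X''(\theta))$ is nondegenerate. By trigonometric Hermite interpolation, so is $(X'(\theta),X'(\theta'),X(\theta)-X(\theta'))$ for $\theta\ne\theta'$. A $C^1$ random map from $\mathbb R^d$ to $\mathbb R^{d+1}$ with locally bounded one-point densities almost surely misses any given point [23, Prop. 6.11]. Thus, for fixed $\gamma$, $X$ is almost surely *generic*: its critical points are nondegenerate, and the values at two distinct critical points differ neither by $0$ nor by $\gamma$.

In particular $\mathcal H_\gamma<\infty$. The support of the law of $X$ contains every multiple of $\cos2\theta$, so $\mathcal H_\gamma>0$ with positive probability.

We also need to control large local fields. From now on put

$$\ell=\ln N,\qquad\beta_i=(Jn)_i,\qquad\Xi=\sum_i|\beta_i|\mathbf 1_{|\beta_i|>\ell}.$$

Let $\epsilon\in\{0,\pm1\}^N$ have $|\epsilon|$ nonzero entries. Bound the partition function below by the terms in which these $|\epsilon|$ neurons are silent, and then integrate over the couplings that touch them. For bounded $\phi$, this gives

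$$\mathbb E\mu_\phi(e^{b\,\epsilon\cdot\beta})\le e^{C(1+b^2)|\epsilon|}.$$

Since $e^{\sqrt\ell\,\Xi}\le\sum_\epsilon e^{2\sqrt\ell\,\epsilon\cdot\beta-\ell^{3/2}|\epsilon|}$, we obtain $\mathbb E\mu_\phi(e^{\sqrt\ell\,\Xi})\le2$ for large $N$. With probability $1-O(N^{-2})$, therefore,

$$\int\mu_\phi(e^{\sqrt\ell\,\Xi})\,d\phi\le N^2,\tag{A3}$$

where the integral is over the fixed annulus.

By tightness and Skorokhod representation along subsequences, it suffices to prove the theorems for a deterministic sequence of couplings with the following properties:

- $\|J\|\le3g$ and (A3) holds;
- $X_N$ is bounded in $C^3$;
- $X_N(a_Ne(\cdot))$ converges in $C^2$ to a generic function $X$.

We fix such a sequence. Constants $c,C$ may depend on it, and $N$ is always large. We put $T=\ell^3$, and call a quantity *negligible* if it is $O(e^{-c\ell^2})$.

## Appendix B: Estimates near the ring

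### 1. Coordinates and a flattened reference measure

Use the variable $y=\sqrt N\phi$, and put $Y(n)=K\sqrt NM(n)$. Under the joint law in (2), $y$ given $n$ has the Gaussian law $\kappa_n$ with mean $Y(n)$ and covariance $K\,\mathrm{Id}$. One flip changes $Y$ by $K/\sqrt N$.

Near $r_0$ we have $\partial_r^2V\asymp N$, and the radial minimizer of $V$ is $a_N+O(N^{-1/2})$ in $C^1$ as a function of $\theta$. Define

$$x=\sqrt N\theta,\qquad U(x)=\min_rV(re(\theta))-\bar V(a_N),\qquad z=\pm\sqrt{2\big(V-\min_rV\big)},$$

where the sign indicates the side of the radial minimizer. Then $W_N(\theta)=U(\sqrt N\theta)/\sqrt N$ converges to $X$ in $C^2$. In particular $|U'|\le C$.

For a small constant $d$, the map $y\mapsto(x,z)$ and its inverse have bounded derivatives on the annulus $A=\{|z|\le d\sqrt N\}$. On $A$,

$$\nu(y)\propto e^{-U(x)-z^2/2}.\tag{B1}$$

Let $x(n),z(n)$ be the coordinates of $Y(n)$. The *tube* is the set of states with $Y(n)\in A$ and $|z(n)|\le d\sqrt N/2$. By the bump condition, its complement has $\pi$-probability at most $e^{-cN}$.

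Extend $U$ from $A$ to a $C$-Lipschitz function $\tilde U$ on the plane with $|\tilde U|\le C\sqrt N$. Define the probability density $\tilde\nu\propto e^{\tilde U}\nu$, and set

$$Q=\int\mu_y\,\tilde\nu(y)\,dy,\qquad w=Q/\pi .$$

On $A$ we have $\tilde\nu\asymp N^{-1/2}e^{-z^2/2}$, so $Q$ spreads the bump evenly along the ring. Since $w(n)\propto\kappa_n(e^{\tilde U})$, the function $\ln w$ is $C$-Lipschitz in $Y(n)$, and $w\asymp(\tilde\nu/\nu)(Y)$.

The identity $\mu_y(n)/\pi(n)=\kappa_n(y)/\nu(y)$ gives

$$\mu_y\le C\pi/\nu(y),\qquad\mu_y\le CQ/\tilde\nu(y).\tag{B2}$$

The covariance bound in (A1) holds for all fields, so $Y$ is uniformly sub-Gaussian under $\mu_y$. Its mean is $y+K\nabla\ln\nu(y)$. Hence

$$\mu_y\big(e^{c|Y-y|^2}\big)\le Ce^{z^2/4}\qquad(y\in A).\tag{B3}$$

The points $y_\theta=\sqrt Na_Ne(\theta)$ have $|z|\le C$. Thus $\alpha^\xi\le C\sqrt NQ$, and $|Y(n(0))-y_\xi|\le\ell$ up to negligible probability.

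Counting jumps in the stationary process gives, for every set $B$,

$$\mathbb P_\pi(\text{visit }B\text{ by time }t)\le(1+Nt)\,\pi(B).\tag{B4}$$

Both $Q$ and $\alpha^\xi$ are at most $e^{C\sqrt N}\pi$. From either law, the process therefore stays in the tube during any time $e^{O(\sqrt N)}$, except with probability $e^{-cN}$.

### 2. Functional inequalities

For a finite measure $\varrho$ on the plane, write $\mu_\varrho=\int\mu_y\,\varrho(dy)$. The next lemma is a two-scale argument of the kind used in [24,25].

**Lemma 2.** *If $\varrho$ has log-Sobolev constant $\Lambda$, then $\mathrm{Ent}_{\mu_\varrho}\le C(1+\Lambda)\mathcal S_{\mu_\varrho}$. If it has Poincaré constant $\Lambda$, then $\mathrm{Var}_{\mu_\varrho}\le C(1+\Lambda)\mathcal E_{\mu_\varrho}$.*

*Proof.* We have

$$\mathrm{Ent}_{\mu_\varrho}(h)=\int\mathrm{Ent}_{\mu_y}(h)\,d\varrho+\mathrm{Ent}_\varrho(\mu_y(h)).$$

Since $\nabla_y\mu_y(h)=K^{-1}\mathrm{Cov}_{\mu_y}(h,Y)$, sub-Gaussianity and the entropy inequality give

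$$\big|\nabla\sqrt{\mu_y(h)}\big|^2\le C\,\mathrm{Ent}_{\mu_y}(h).$$

Now apply the inequality for $\varrho$, then (A1), then superadditivity. The proof for variances is the same, with Cauchy–Schwarz in place of the entropy inequality. ∎

Consider the part of $A$ above an arc. By (B1), tensorization and the Holley–Stroock perturbation lemma [26], the constants of $\nu$ on this part are at most $C(1+\Lambda)$, where $\Lambda$ is the corresponding constant of $e^{-U}dx$ on the arc.

Cut $A$ into $O(\sqrt N)$ sectors $A_j$ of equal $x$-width close to one. On each sector, both $\nu$ and $\tilde\nu$ have bounded log-Sobolev constant. Let $\pi_j$ be the normalization of $\mu_{\nu|A_j}$.

**Lemma 3.** *Kill the process when it leaves the tube. For $0\le\varphi\le1$,*

$$\mathbb E[\varphi(n(t));\text{ not killed}]\le N^CQ(\varphi)^{1/2}.$$

*This holds from every initial state when $t\ge T$, and from $\alpha^\xi$ for all $t\ge0$.*

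*Proof.* Let $f$ be the density of the killed law with respect to $Q$. It suffices to show $Q(f^2)\le N^C$.

On an edge, write $\delta$ for the difference of the two endpoint values and a bar for their average. Since $|\delta\ln w|\le C/\sqrt N$,

$$\delta(wf)\,\delta f\ge\tfrac12\bar w(\delta f)^2-CN^{-1}\bar w\bar f^{\,2}.$$

Therefore

$$\frac d{dt}Q(f^2)=-2\mathcal E_\pi(wf,f)\le-c\,\mathcal E_Q(f)+CQ(f^2).\tag{B5}$$

Let $Q_A=\mu_{\tilde\nu|A}$, which is at least $Q/2$ on the tube. Each sector has $\tilde\nu$-mass at least $cN^{-1/2}$. Decomposing the entropy over sectors and using Lemma 2,

$$\mathrm{Ent}_{Q_A}(f^2)\le C\mathcal S_{Q_A}(f^2)+C\ell\,Q_A(f^2).$$

The log-odds of $Q_A$ along an edge in direction $i$ are $\beta_i+O(1)$. The two-point log-Sobolev constant is then at most $C(1+|\beta_i|)$, so

$$\mathcal S_{Q_A}(f^2)\le C\ell\,\mathcal E_Q(f)+CQ_A(\Xi f^2).$$

By the entropy inequality and (A3),

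$$Q_A(\Xi f^2)\le\ell^{-1/2}\big[\mathrm{Ent}_{Q_A}(f^2)+C\ell\,Q_A(f^2)\big].$$

Absorb the entropy term on the left, and use Jensen's inequality with $Q(f)\le1$. This gives

$$Q(f^2)\ln Q(f^2)\le C\ell\,\big[\mathcal E_Q(f)+Q(f^2)\big].$$

By (B5), $L=\ln Q(f^2)$ satisfies $\dot L\le-cL/\ell+C$. Finally, $L(0)\le CN$ from any state, and $L(0)\le C\ell$ from a cue. ∎

### 3. Speed and entropy production

**Lemma 4.** *Let $\Delta_t=\sup_{s\le t}|Y(n(s))-Y(n(0))|$. For $t\ge1$,*

$$\mathbb P_\pi(\Delta_t\ge b)\le8e^{-cb^2/t},\qquad\mathbb P_Q(\Delta_T\ge CT)\le e^{-T}.$$

*Proof.* Let $\mathcal M$ and $\hat{\mathcal M}$ be the Dynkin martingales of $Y$ for the stationary process and for its time reversal. The forward–backward decomposition [27] gives $\Delta_t\le\frac12\sup|\mathcal M|+\sup|\hat{\mathcal M}|$.

Both martingales have jumps at most $K/\sqrt N$ and predictable variation at most $K^2t$. We may assume $b\le2K\sqrt N$. By Freedman's inequality, each exceeds $b/2$ with probability at most $4e^{-cb^2/t}$, conditionally on $n(0)$ and on $n(t)$ respectively. This proves the first bound.

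Under $\mathbb P_Q$, paths carry the weight $w(n(0))$. On $\{b\le\Delta_T\le2b\}$ this weight is at most $e^{Cb}w(n(T))$. That event thus has probability at most $8e^{Cb-cb^2/T}$. Summing over dyadic $b\ge CT$, with $C$ large, gives the second bound. ∎

For a law $\alpha=h\pi$, define the entropy production $\Pi(\alpha)=\mathcal E_\pi(h,\ln h)$. It is convex in $\alpha$, it dominates $\mathcal S_\pi(h)$, and it is the rate of decrease of the relative entropy $D(\alpha P_t\|\pi)$.

Write $|\delta\Psi|^2$ for the sum of the squared changes of $\Psi$ over the $N$ possible flips. Cauchy–Schwarz and the inequality between logarithmic and arithmetic means give

$$\mathcal E_\pi(h,\Psi)^2\le\Pi(\alpha)\,\alpha(|\delta\Psi|^2).\tag{B6}$$

**Lemma 5.** *Suppose $D(\alpha\|Q)\le C\ell$ and $S\ge\ell$. Draw $n$ from $\bar\alpha=S^{-1}\int_0^S\alpha P_s\,ds$, and then $y$ from $\kappa_n$. Let $p_j$ be the probability that $y\in A_j$, and let $\bar\alpha_j$ be the law of $n$ given this event. Then*

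$$\Pi(\bar\alpha)\le\frac1S\int_0^S\Pi(\alpha P_s)\,ds\le C,\qquad\sum_jp_jD(\bar\alpha_j\|\pi_j)\le C .$$

*Proof.* By (B6) with $\Psi=\ln w$,

$$\frac d{ds}D(\alpha P_s\|Q)\le-\Pi+C\sqrt\Pi\le-\Pi/2+C .$$

Integration and convexity give the first claim. With $\bar h=\bar\alpha/\pi$, the sum in the second claim equals $\sum_j\mathrm{Ent}_{\mu_{\nu|A_j}}(\bar h)$. By Lemma 2, it is at most $C\mathcal S_\pi(\bar h)\le C\Pi(\bar\alpha)$. ∎

We will also use the standard continuity bound for mutual information. If two channels from $\xi$ are at average total variation distance at most $\varepsilon\le1/2$, their informations differ by at most

$$\varepsilon\ln N-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon).\tag{B7}$$

To see this, couple the two outputs and condition on whether they agree.

## Appendix C: Motion along a slope

Fix a small $\eta>0$. In Appendices C and D, constants may depend on $\eta$. A *slope* is an arc between consecutive critical points of $X$. Let $L_k$ be the corresponding $x$-interval, with a length $k\eta\sqrt N$ removed at each end. Choose the orientation so that $U'\ge c$ on $L_1$. Let $\Omega$ be the set of states in the tube with $x\in L_2$.

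By Hardy's inequality, $e^{-U}dx$ has bounded Poincaré constant on $L_1$. Let $\varrho$ be the restriction of $\nu$ to the part of $A$ above $L_1$. Then $\mu_\varrho\ge\pi/2$ on $\Omega$, while $\Omega$ carries at most a fraction $e^{-c\sqrt N}$ of the mass of $\mu_\varrho$. Lemma 2 therefore gives

$$\pi(f^2)\le C\mathcal E_\pi(f)\qquad\text{for }f\text{ supported in }\Omega .\tag{C1}$$

Let $B\subset\Omega$ be the set where $x\in[x_0,x_0+1]$, and $B'\subset\Omega$ the set where $x\ge x_0-c_0T$. By (C1),

$$\mathbb P_\pi\big(n(0)\in B,\ \text{no exit from }\Omega,\ n(T)\in B'\big)\le e^{-cT}\sqrt{\pi(B)\pi(B')} .$$

We have $\max_Bw\le Ce^{Cc_0T}\min_{B'}w$. For small $c_0$, the same event thus has $\mathbb P_Q$-probability at most $Ce^{-cT/2}$.

Call a state $n$ in the tube *good* if, starting from $n$, the following hold with probability at least $1-e^{-\ell^2}$:

1. The process stays in the tube until time $N$.
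2. The coordinate $x$ moves by at most $C_0T$ during $[0,T]$.
3. If $x(n)$ lies in the interval $L_3$ of a slope, then $x(n(T))\le x(n)-c_0T$.

For $C_0$ large, the last estimate, Lemma 4, (B4) and Markov's inequality show that the other states have negligible $Q$-measure.

By Lemma 3, $n(t)$ is good up to negligible probability. This holds for each $t\in[T,N]$ from a good state, and for each $t\in[0,N]$ from a cue. Hence, in $L_3$ and up to negligible probability, the process observed at multiples of $T$ passes through good states and descends by between $c_0T$ and $C_0T$ at each step.

The fraction $\eta'$ of cues outside the intervals $L_4$ tends to zero with $\eta$. This proves Theorem 2(a).

Finally, the bound $Q(f^2)\le N^C$ in the proof of Lemma 3 and the convexity of relative entropy give

$$D(P_T(n,\cdot)\|Q)\le C\ell\qquad\text{for good }n.\tag{C2}$$

The killed part contributes negligibly, because every law has relative entropy at most $CN$.

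## Appendix D: Information at short delays

### 1. Upper bound

**Lemma 6.** *For $3T\le t\le N$ and $s\ge0$,*

$$\|\alpha^\xi P_t-\alpha^\xi P_{t+s}\|_{\rm TV}\le C(1+s)\sqrt{T/t}.$$

*Proof.* Start the process from any law $\alpha$. By reversibility, the relative entropy of the law of $(n(\epsilon/2),n(0))$ with respect to that of $(n(\epsilon/2),n(\epsilon))$ equals $D(\alpha\|\pi)-D(\alpha P_{\epsilon/2}\|\pi)$; compare [28]. Thus

$$D(\alpha\|\alpha P_\epsilon)\le\int_0^{\epsilon/2}\Pi(\alpha P_u)\,du .$$

Let $n$ be good. By (C2) and Lemma 5, the right side is at most $C\epsilon$ for $\alpha=P_{t'}(n,\cdot)$ and some $t'\in[T,2T]$. Pinsker's inequality and contraction then show the following. For $\epsilon$ below a fixed constant, $P_{2T}(n,\cdot)$ and $P_{2T+\epsilon}(n,\cdot)$ dominate a common measure $\chi_n$ of mass $1/2$.

We use a coupling of Mineka type [29], in which two copies share their state but have separate clocks. From a good state $n$, choose two bits $(b,b')$ and the next state according to the following measures:

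- $(0,1)$ and $(1,0)$, each with $\chi_n/2$;
- $(0,0)$ with $[P_{2T}(n,\cdot)-\chi_n]/2$;
- $(1,1)$ with $[P_{2T+\epsilon}(n,\cdot)-\chi_n]/2$.

At other states, take $\chi_n=0$. Advance the two clocks by $2T+b\epsilon$ and $2T+b'\epsilon$. Each copy is then the original process observed at independent random times.

Start the clocks at $0$ and $-\epsilon$. For $0\le f\le1$, the quantity $P_{t-\text{clock}}f(\text{state})$ is a martingale for each copy, and the two martingales coincide when the clocks meet. Up to a negligible event, the clock difference divided by $\epsilon$ is a lazy simple random walk. It reaches zero within $\lfloor t/3T\rfloor$ steps, except with probability $C\sqrt{T/t}$.

Optional stopping proves the lemma for $s=\epsilon$. The triangle inequality and contraction give the general case. ∎

Since $\alpha^\xi\le C\sqrt NQ$, we always have $I_N(t)\le\frac12\ell+C$. This suffices for $t\le T^4$.

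For $T^4\le t=o(\sqrt N)$, put $S=\sqrt t/T$, and let $\bar n$ have law $S^{-1}\int_0^S\alpha^\xi P_s\,ds$. By Lemma 6, evolving $\bar n$ for a time $t$ reproduces $\alpha^\xi P_t$ up to total variation $C\ell^{-3/2}$. By (B7) and data processing,

$$I_N(t)\le I(\xi;\bar n)+o(1).$$

Let $j$ be the sector index in Lemma 5, with one extra value for the negligible event $y\notin A$. With $H$ the Shannon entropy, Lemma 5 gives

$$I(\xi;\bar n)\le H(j)-H(j\mid\xi)+I(\xi;\bar n\mid j)\le\tfrac12\ell-H(j\mid\xi)+C .$$

For a cue in $L_4$, Appendix C shows that the process spends at most a time $CT$ within distance $T$ of any given sector. Hence $\max_jp_j\le CT/S$, and

$$I_N(t)\le\tfrac12\ell-(1-\eta')\ln(S/CT)+C .$$

Letting $N\to\infty$ and then $\eta\to0$ proves the upper bound in Theorem 1(a).

### 2. Loss of dependence on the microscopic state

In each sector $A_j$, choose a point $y_j$ of the form $y_\theta$.

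**Lemma 7.** *For every $b$ there are $\tau,c>0$ such that $D(\alpha\|\pi_j)\le b$ and $\mu_{y_j}(B)\ge1/2$ imply $\alpha P_\tau(B)\ge c$.*

*Proof.* By (B1) and (B3), $e^{c|Y-y_j|^2}$ has bounded mean under both $\pi_j$ and $\mu_{y_j}$. Since $\nu(y_j)\asymp\nu(A_j)$,

$$\ln(\pi_j/\mu_{y_j})\le C+|Y-y_j|^2/2K .$$

The entropy inequality then gives $D(\alpha\|\mu_{y_j})\le C(1+b)$.

Run the Glauber dynamics of $\mu_{y_j}$ from $\alpha$. By (A1), its relative entropy decays at a fixed exponential rate. After a bounded time $\tau$, Pinsker's inequality shows that $B$ has probability at least $1/4$. The mean of $|Y-y_j|^2$ stays below $C(1+b)$ throughout.

The log-odds of an update in this dynamics differ from those in the true dynamics by at most $(|Y-y_j|+C)/\sqrt N$. The relative entropy between the two path laws on $[0,\tau]$ is therefore at most $C\tau(1+b)$. Data processing gives

$$\tfrac14\ln\frac1{\alpha P_\tau(B)}\le\ln2+C\tau(1+b).\qquad∎$$

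Let $G(x_0)$ be the set of good states with $x_0-C_0T\le x\le x_0$. All positions considered in the rest of this appendix lie within $\eta\sqrt N/2$ of $L_4$. Let $\mathcal R(x_0)$ be the set of sectors that meet the interval $[x_0-(2C_0+2)T,\ x_0-(2C_0+1)T]$.

**Lemma 8.** *There is a random time $t_*\in[T,CT]$, independent of the process and with a fixed law, with the following property. If $\mu_{y_j}(B)\ge1/2$ for at least half of the sectors in $\mathcal R(x_0)$, then*

$$\mathbb P_n(n(t_*)\in B)\ge c\qquad\text{for all }n\in G(x_0).$$

*Proof.* Let $\mathcal C$ be the set of those sectors. By (C2), Lemma 5 applies to $\alpha=P_T(n,\cdot)$. Take $S=kT$, where the integer $k$ satisfies $c_0k\ge2C_0+3$. Up to negligible probability, $\alpha$ lies uphill of $\mathcal R(x_0)$ and $\alpha P_S$ lies downhill of it, each with a margin of at least $T/2$.

On the part of $A$ above $L_1$, let $\psi(y)$ be the total $x$-length covered by $\mathcal C$ to the left of $x(y)$. Extend $\psi$ to a $C$-Lipschitz function on the plane, and put $\Psi(n)=\kappa_n(\psi)$. Gaussian smoothing gives a bounded Hessian. Hence $|\delta\Psi|^2\le C$ everywhere, and

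$$|\delta\Psi|^2\le C\sum_{j\in\mathcal C}\kappa_n(A_j)+C/N\qquad\text{on }\Omega .$$

By (B6) and Lemma 5,

$$\frac T3\le\alpha(\Psi)-\alpha P_S(\Psi)=S\,\mathcal E_\pi(\bar h,\Psi)\le CS\Big(\sum_{j\in\mathcal C}p_j+\frac CN\Big)^{1/2}.$$

Thus $\sum_{j\in\mathcal C}p_j\ge c$. By Lemma 5 again, for a large constant $b$, at least half of this mass lies on sectors with $D(\bar\alpha_j\|\pi_j)\le b$. Lemma 7 gives $\bar\alpha P_\tau(B)\ge c'$. Take $t_*$ uniform on $[T+\tau,T+\tau+S]$. ∎

### 3. The decoder

Let $u(n)$ be the mean exit time from $\Omega$. By (C1) and $\min\pi\ge e^{-CN}$, we have $u\le CN$. Negligible events therefore do not affect the estimates below. Until the exit, $u(n(t))+t$ is a martingale.

Start from a good state $n$ with $x(n)\ge x_1$, and stop at the first multiple of $T$ at which $x\le x_1$. By Appendix C, the stopped state lies in $G(x_1)$ up to negligible probability. Optional stopping gives

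$$\min_{G(x_1)}u+\frac{x(n)-x_1}{C_0}-1\le u(n)\le\max_{G(x_1)}u+\frac{x(n)-x_1}{c_0}+2T .\tag{D1}$$

Let $O(x)$ be the oscillation of $u$ on $G(x)$. Fix $x_0$. For $j\in\mathcal R(x_0)$, let $u^{(j)}$ be a median of $u$ under $\mu_{y_j}$, and let $u_*$ be a median of the numbers $u^{(j)}$. Lemma 8 applies to both $\{u\ge u_*\}$ and $\{u\le u_*\}$.

From any state of $G(x_0)$, and up to negligible probability, $n(t_*)$ is good and lies within $C_1T$ of $x_0$. By (D1), $u(n(t_*))$ then lies in a fixed interval $[u_-,u_+]$ of length at most $O(x_0-C_1T)+CT$. By Lemma 8, its mean lies, up to $o(1)$, in

$$[\,u_-+c(u_*-u_-),\ u_+-c(u_+-u_*)\,].$$

Since $u(n)=\mathbb E_nu(n(t_*))+\mathbb Et_*+o(1)$, we obtain

$$O(x_0)\le(1-c)\,O(x_0-C_1T)+CT .$$

Iterate this $C\ell$ times, starting from the bound $CN$. The oscillation of $u$ on $G(x)$ is then at most $CT$ for all $x$ within $\eta\sqrt N/4$ of $L_4$.

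Put $\bar u(x)=\min_{G(x)}u$. In that range, $|u(n)-\bar u(x(n))|\le CT$ for good $n$, and (D1) gives

$$c(x-x')-CT\le\bar u(x)-\bar u(x')\le C(x-x')+CT\qquad(x\ge x').\tag{D2}$$

Now take a cue in $L_4$ and $t=o(\sqrt N)$. Up to negligible probability, the process stays in the range just described, and the martingale changes by at most $CT$ in each time step of length at most $T$. Orthogonality of the increments shows that

$$\bar u(x(n(t)))+t-\bar u(\sqrt N\xi)$$

is of order at most $\sqrt{T(t+T)}$ in probability.

The observed value $x(n(t))$ identifies the slope. Let $\hat\xi$ be a cue in its interval $L_4$ that minimizes the absolute value of the last expression. By (D2), with probability tending to one,

$$|\hat\xi-\xi|\le\ell^{7/4}\sqrt{(t+T)/N}.$$

This estimate depends only on $\hat\theta(t)$. Since $\eta$ is arbitrary, Theorem 2(b) follows.

Finally, Fano's inequality gives

$$I_N(t)\ge\frac12\ln\frac N{1+t}-(\eta'+o(1))\,\ell .$$

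Letting $\eta\to0$ completes the proof of Theorem 1(a). ∎

## Appendix E: Information at long delays

### 1. Confinement to a valley

Let $t=t_N$ be as in Theorem 1(b). Consider a valley $(\theta_-,\theta_+)$ of $X$ with lowest point $\theta_0$. It has the following properties:

- **(V1)** $X(\theta_\pm)>X(\theta_0)+\gamma$.
- **(V2)** $X<X(\theta_\pm)$ strictly between $\theta_0$ and $\theta_\pm$.
- **(V3)** If $\gamma>0$, then $\max_{[\theta_0,\theta]}X-X(\theta)<\gamma$ throughout the valley, on both sides of $\theta_0$.

For (V1), apply the definition of a $\gamma$-maximum at the lower endpoint. By genericity, a failure of (V2) or (V3) would produce another $\gamma$-maximum inside the valley.

Replace the endpoints by the nearby maxima of $W_N$. Put $\varepsilon=\ell^{-2}$, and consider a cue at distance at least $\varepsilon$ from both ends, say with $\xi\ge\theta_0$. Let $B_\pm$ be the sets of states in the tube whose coordinate $x$ is within one of $x_\pm=\sqrt N(\theta_\pm\mp\varepsilon/2)$. We claim that visiting $B_+\cup B_-$ by time $t$ has negligible probability.

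Let $Z$ be the set of states in the tube with $|x-\sqrt N\theta_0|\le d'\sqrt N$, where $d'$ is a small constant. Let $\varphi(n)$ be the probability of reaching $B_+$, or leaving the tube, before reaching $Z$. The Dirichlet principle, with an indicator as test function, gives

$$\mathcal E_\pi(\varphi)\le N\big(\pi(B_+)+e^{-cN}\big).$$

By (A1) and (B2),

$$|\nabla_y\mu_y(\varphi)|^2\le C\,\mathrm{Var}_{\mu_y}(\varphi)\le C\,\mathcal E_\pi(\varphi)/\nu(y).$$

Integrate along the curve $y_\theta$ from $\theta_0$, where $\mu_y(\varphi)\le e^{-cN}$, to $\xi$. This yields

$$\alpha^\xi(\varphi)\le e^{-cN}+N^C\exp\Big\{-\tfrac12\Big[U(x_+)-\sqrt N\max_{[\theta_0,\xi]}W_N\Big]\Big\}.$$

By (V2) and the nondegeneracy of the maximum, the bracket is at least $c\varepsilon^2\sqrt N$. So $\alpha^\xi(\varphi)$ is negligible. Inside the tube, the process also cannot reach $B_-$ without first meeting $Z$ or $B_+$.

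It remains to treat the process after it first reaches $Z$. By Lemma 4, the bound $\alpha^\xi\le e^{C\sqrt N}\pi$ and a union bound, $x$ moves by at most $d'\sqrt N$ in every window of length $T$ before $t+T$, up to negligible probability. A time $T$ after reaching $Z$, the process thus lies in the set $Z'$, defined like $Z$ with $2d'$ in place of $d'$.

Let $\varphi'(n)$ be the probability of visiting $B_+\cup B_-$ within time $t$. By (B4),

$$Q(\mathbf 1_{Z'}\varphi')\le C(1+Nt)\exp\Big\{\max_{Z'}U-\min_\pm U(x_\pm)\Big\}.$$

By (V1), this is at most $e^{-c\sqrt N}$ when $d'$ is small. Lemma 3 and the strong Markov property complete the proof of the claim.

### 2. Mixing within a valley

Let $\varrho$ be the restriction of $\nu$ to the part of $A$ above the valley, with angular margins $\varepsilon/4$ removed. We bound its log-Sobolev constant $\Lambda$.

If $\gamma=0$, use the variable $\pm\sqrt{2(W_N-\min W_N)}$, with the minimum taken over the valley. Its derivative with respect to $\theta$ lies in $[c\varepsilon,C]$. In this variable, the measure $e^{-U}dx$ is a truncated Gaussian of variance $N^{-1/2}$, multiplied by a Jacobian. The Jacobian costs a factor $C/\varepsilon$, the change of gradient a factor $C/\varepsilon^2$, and the return to $x$ a factor $N$. Thus

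$$\Lambda\le C\sqrt N\ell^6 .$$

If $\gamma>0$, approximate the envelope $\theta\mapsto\max_{[\theta_0,\theta]}X$ uniformly by a smooth function whose only critical point is a nondegenerate minimum. The same change of variable, (V3) and the Holley–Stroock lemma give $\Lambda\le e^{\gamma'\sqrt N}$ for some $\gamma'<\gamma$.

If there is no $\gamma$-maximum, the oscillation of $X$ is less than $\gamma$. The last bound then holds for $\varrho=\nu|A$, by comparison with the uniform law on the ring. In all cases, $t/(\Lambda\ell)\to\infty$.

Write $\mu_\varrho=k\pi$, where $0\le k\le1$, and $\alpha^\xi P_s=h_s\pi$. By confinement, $\alpha^\xi P_s(1-k)$ is negligible, uniformly for $s\le t$. Since $h_s\le e^{CN}$, the quantity

$$D_s=D(\alpha^\xi P_s\|\pi)+\ln\varrho(\mathbb R^2)$$

differs negligibly from $\mathrm{Ent}_{\mu_\varrho}(h_s)$. Lemma 2 now gives

$$\frac{dD_s}{ds}=-\Pi(\alpha^\xi P_s)\le-\frac{D_s-N^{-2}}{C\Lambda}.\tag{E1}$$

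Since $D_0\le CN$, we obtain $D_t\le2N^{-2}$. By Pinsker's inequality, $\alpha^\xi P_t$ is within $C/N$ of the normalization of $\mu_\varrho$.

This law depends only on the valley, and up to total variation $C/N$ it is supported in that valley. The excluded cues form a fraction $O(\ell^{-2})$. By (B7), $I_N(t)$ differs by $o(1)$ from the entropy of the valley containing $\xi$. That entropy converges to $\mathcal H_\gamma(X)$, which proves Theorem 1(b). ∎

### 3. The network without disorder

For $g=0$, the estimates of Appendix B hold with $U$ bounded, so $Q\asymp\pi$ and $\alpha^\xi\le C\sqrt N\pi$. By Lemma 4, the error of the population vector is at most $C\ell\sqrt{(1+t)/N}$, up to negligible probability. Fano's inequality gives the lower bound in Proposition 2.

For $t\le\ell^2$, the upper bound follows from $I_N\le\frac12\ell+C$. For $\ell^2\le t\le N$, cut $A$ into sectors of width about $R=\sqrt t/\ell$. Each has log-Sobolev constant at most $CR^2$. Decomposing the entropy over these sectors and using Lemma 2,

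$$D(\alpha^\xi P_s\|\pi)\le CR^2\,\Pi(\alpha^\xi P_s)+\ln(C\sqrt N/R)\qquad(s\le t).$$

Integrating this differential inequality gives $I_N(t)\le\frac12\ln(N/t)+\ln\ell+C$.

Finally, (E1) with $\varrho=\nu|A$ and $\Lambda\le CN$ gives $I_N(N\ell^2)\to0$. Since $I_N$ is nonincreasing in time, Proposition 2 follows. ∎
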